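\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{H_{\rm GSOR}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{On Sharp Convergence Bounds for the\\ Generalized SOR Method for $H$-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized SOR method replaces the diagonal in the SOR splitting by a band. Saha and Chakrabarty showed that it converges for $H$-matrices if $0<\omega\le1$. Classical arguments extend this to $0<\omega<2/(1+\mu)$, where $\mu<1$ is the generalized Jacobi spectral radius of the comparison matrix. We prove convergence for $0<\omega<2/(1+\kappa\mu)$, where $\kappa\in[0,1]$ measures the asymmetry of the matrix along cycles. For every bandwidth, every $\mu\in(0,1)$ and every $\kappa$, this interval is the largest possible in terms of these quantities. On it we find the exact worst-case spectral radius over matrices of all orders, and the relaxation factor that minimizes it. Consistent ordering is not assumed. For a diagonal or tridiagonal band, every nonsingular $M$-matrix with a symmetric zero pattern has $\kappa<1$.
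\end{abstract}

\section{Introduction}
Overrelaxation can speed up the Gauss-Seidel iteration by an order of magnitude. The classical proofs of this fact need a symmetric or a consistently ordered matrix. The theory of $H$-matrices needs neither, but on slowly converging problems it permits almost no overrelaxation.

We wish to solve
\begin{equation}\label{system}
Ax=b,\qquad A\in\mathbb C^{n,n},\quad b\in\mathbb C^n .
\end{equation}
Fix $m\ge0$ and write $A=T-E-F$, where $T$, $-E$ and $-F$ contain the entries $a_{ij}$ with $|i-j|\le m$, with $i>j+m$ and with $j>i+m$, respectively. The generalized Jacobi (GJ), Gauss-Seidel (GGS) and SOR (GSOR) methods are
\begin{align}
Tx^{(k+1)}&=(E+F)x^{(k)}+b,\nonumber\\
(T-E)x^{(k+1)}&=Fx^{(k)}+b,\nonumber\\
(T-\omega E)x^{(k+1)}&=[(1-\omega)T+\omega F]x^{(k)}+\omega b .\label{gsor}
\end{align}
The choice $m=0$ gives the ordinary methods.

GJ and GGS are due to Salkuyeh \cite{Sal07}. Saha and Chakrabarty \cite{SahC18} studied GSOR and proved that it converges for $H$-matrices, which include $M$-matrices and strictly diagonally dominant (SDD) matrices, when $0<\omega\le1$. Let $\mu<1$ be the spectral radius of the GJ iteration for the comparison matrix of $A$. For $M$-matrices they also obtained the range $0<\omega<2/(1+\mu)$, under an additional hypothesis.

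For $m=0$, this range and the bound $|1-\omega|+\omega\mu$ on the spectral radius have long been known for all $H$-matrices \cite{Kah58,Var76}. The underlying majorization argument also works for a band. Neumann and Varga \cite{NeuV80} showed that the classical result is sharp in terms of $\mu$ alone. Much more is known under structural assumptions: Young \cite{You71} treats consistently ordered matrices whose Jacobi spectrum lies in an ellipse, and Kahan \cite{Kah58} treats symmetric $M$-matrices in any ordering.

In this paper we attach to every $H$-matrix a second number $\kappa\in[0,1]$, which compares the product of the entries around a cycle with the product around the reversed cycle (Definition~\ref{def_index}). We prove that GSOR converges for
\[
0<\omega<\frac{2}{1+\kappa\mu},
\]
and we determine the worst-case spectral radius at every such $\omega$. Its least value is
\[
\frac{(1+\kappa)\mu}{1+\sqrt{1-(1-\kappa^2)\mu^2}},\qquad\text{taken at}\qquad
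\omega_*=\frac{2}{1+\sqrt{1-(1-\kappa^2)\mu^2}} .
\]
For all $m$, $\kappa$ and $0<\mu<1$, neither the interval nor the bound can be improved in terms of $\mu$ and $\kappa$, even for SDD $M$-matrices. The case $\kappa=1$ is the classical $H$-matrix theorem, and the case $\kappa=0$ contains Kahan's bound. If $m\le1$, every $M$-matrix with a symmetric zero pattern has $\kappa<1$. For wider bands, $\kappa<1$ also requires that a cycle inside the band and its reversal have products of equal modulus. We therefore prove the bounds under a second, alternative hypothesis, which places no restriction on signs, zero pattern or symmetry of the band.

For $m=0$ and $M$-matrices, $\kappa$ corresponds to the cycle affinity parameter of Uhl and Seifert \cite{UhlS19}, who conjectured that it confines the spectrum of a Markov generator to an ellipse. Xu, Kolchinsky, Delvenne and Ito \cite{XuKDI25} obtained a larger ellipse from the numerical range of a diagonally scaled generator, and Kolchinsky, Ohga and Ito \cite{KolOI26} proved the conjecture. In our setting their result locates the point Jacobi spectrum of an $M$-matrix. Without consistent ordering, that spectrum does not determine the SOR spectrum. We also use the numerical range, but for the matrices $\nu T-\xi E-F$, and with a scaling that depends on $\nu$ and $\xi$.

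Section~2 contains the definitions, a nonsingularity criterion and its consequences for GJ and GGS. In Section~3 we prove the main theorem and its sharpness. Section~4 evaluates the bounds for a convection-diffusion problem.

\section{Generalized Jacobi and Gauss-Seidel Methods}
The iteration matrices of the three methods are denoted by $H_{\rm GJ}$, $H_{\rm GGS}$ and $\HS$. A method converges from every initial vector exactly when the spectral radius $\rho$ of its iteration matrix is less than one. Absolute values and inequalities of matrices are entrywise.

\begin{definition}[\cite{BerP94}]
A real square matrix with nonpositive off-diagonal entries is a \emph{$Z$-matrix}. It is an \emph{$M$-matrix} if it is nonsingular and has a nonnegative inverse. A complex matrix $A$ is an \emph{$H$-matrix} if its comparison matrix, with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, is an $M$-matrix.
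\end{definition}

Thus $M$-matrices are always nonsingular in this paper. We need the following standard facts.

\begin{theorem}[{\cite[Chapters 6 and 7]{BerP94}}]\label{charM}
Let $Z=M-Y$, where $M$ is a $Z$-matrix and $Y\ge0$. The following are equivalent:
\begin{itemize}
\item[(i)] $Z$ is an $M$-matrix;
\item[(ii)] $Zw>0$ for some vector $w>0$;
\item[(iii)] $M$ is an $M$-matrix and $\rho(M^{-1}Y)<1$;
\item[(iv)] $X^{-1}ZX+(X^{-1}ZX)^T$ is positive definite for some positive diagonal matrix $X$.
\end{itemize}
\end{theorem}

Throughout, $D=\diag(A)$ is nonsingular, and
\[
J=I-D^{-1}A=R+N,\qquad R=I-D^{-1}T,\qquad N=D^{-1}(E+F).
\]
For an $H$-matrix, the GJ spectral radius of the comparison matrix is
\[
\mu_m(A)=\rho\big((I-|R|)^{-1}|N|\big)<1 .
\]
For an $M$-matrix this equals $\rho(H_{\rm GJ})$.

A \emph{cycle} is a sequence $\gamma=(i_1,\dots,i_k)$ of $k\ge2$ distinct indices, with steps $(i_1,i_2),\dots,(i_k,i_1)$. Let $\gamma^-$ be the reversed cycle, $J(\gamma)$ the product of $J_{ij}$ over the steps $(i,j)$, and $\ell_m(\gamma)$ the number of steps with $|i-j|>m$.

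\begin{definition}\label{def_index}
Suppose that all products $J_{ij}J_{ji}$ are real and nonnegative, and that for some $\kappa\in[0,1)$
\begin{equation}\label{cycle}
|J(\gamma)|\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^{\ell_m(\gamma)}|J(\gamma^-)|\qquad\text{for every cycle }\gamma .
\end{equation}
The least such $\kappa$ is the \emph{asymmetry index} $\kappa_m(A)$. In all other cases we set $\kappa_m(A)=1$.
\end{definition}

Whenever $\kappa\in[0,1]$ is given, we write
\[
p=\frac{1+\kappa}2,\qquad q=\frac{1-\kappa}2,\qquad\text{so that}\qquad p+q=1,\quad p-q=p^2-q^2=\kappa .
\]

\begin{remark}\label{rem_index}
The diagonal entries of $A$ cancel in (\ref{cycle}). Hence $\kappa_m(A)\le\kappa$ whenever $T$ is Hermitian with positive diagonal and, outside the band, $a_{ij}a_{ji}\ge0$ and $q|a_{ij}|\le p|a_{ji}|$. In particular, Hermitian matrices with positive diagonal have index $0$. If $m\le1$, every cycle of length at least three has a step outside the band. In that case $\kappa_m(A)<1$ for every $M$-matrix with a symmetric zero pattern.
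\end{remark}

An arbitrarily small perturbation can raise the index to $1$. The next construction, in contrast, depends continuously on $A$.

\begin{definition}\label{def_comp}
For $0<\kappa\le1$, let $t=\sqrt{1-\kappa^2}/\kappa$ and $B=(pN-qN^*)/\kappa$, so that $N=pB+qB^*$. Define
\[
N_\kappa=p|B|+q|B|^T,\qquad
(R_\kappa)_{ij}=\Big(|R_{ij}|^2+\frac{t^2}{4}\big|R_{ij}-\overline{R_{ji}}\big|^2+t\,|\im(R_{ij}R_{ji})|\Big)^{1/2}.
\]
The \emph{$\kappa$-comparison matrix} of $A$ is $I-R_\kappa-N_\kappa$.
\end{definition}

We have $R_\kappa\ge|R|$ and $N_\kappa\ge|N|$, with equality for $\kappa=1$. Both matrices have zero diagonal, $R_\kappa$ vanishes outside the band, and $N_\kappa$ vanishes inside it.

\begin{definition}\label{def_type}
Let $0\le\mu<1$ and $0\le\kappa\le1$. We say that $A$ is \emph{of type $(\mu,\kappa)$}, for the given $m$, if at least one of the following holds:
\begin{itemize}
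\item[(a)] $A$ is an $H$-matrix with $\mu_m(A)\le\mu$ and $\kappa_m(A)\le\kappa$;
\item[(b)] $\kappa>0$, the $\kappa$-comparison matrix is an $M$-matrix, and $\rho((I-R_\kappa)^{-1}N_\kappa)\le\mu$.
\end{itemize}
\end{definition}

Every $H$-matrix is of type $(\mu_m(A),\kappa_m(A))$. By Theorem~\ref{charM}, condition (b) also implies that $A$ is an $H$-matrix. The first lemma reduces (a) to (b). It uses the standard passage from cycle products to a diagonal scaling; see for example \cite{EngS73}.

\begin{lemma}\label{lem_scale}
If $A$ satisfies {\rm(a)} with $\kappa>0$, then there is a matrix $\tilde A=\tilde T-\tilde E-\tilde F$ satisfying {\rm(b)} such that, for all complex $z_1,z_2,z_3$,
\begin{equation}\label{dets}
\det(z_1T-z_2E-z_3F)=\det D\,\det(z_1\tilde T-z_2\tilde E-z_3\tilde F).
\end{equation}
\end{lemma}

\begin{proof}
For $\kappa=1$ take $\tilde A=D^{-1}A$. Let $\kappa<1$, so that (\ref{cycle}) holds. First replace by zero every entry $J_{ij}$ for which $J_{ji}=0$. By (\ref{cycle}), no such entry lies on a cycle with $J(\gamma)\ne0$. Expansion over permutations shows that neither the left side of (\ref{dets}) nor $\det(z(I-|R|)-|N|)$ changes. The matrix remains an $H$-matrix by Theorem~\ref{charM}, and it has the same $\mu_m$. We may therefore assume that the zero pattern is symmetric.

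Give each arc $(i,j)$ with $J_{ij}\ne0$ the length
\[
w_{ij}=\epsilon_{ij}\log(p/q)-\log|J_{ij}/J_{ji}|,
\]
where $\epsilon_{ij}=1$ if $|i-j|>m$ and $\epsilon_{ij}=0$ otherwise. By (\ref{cycle}) no cycle has negative length. Hence the least length $\pi_j$ of a walk ending at $j$, the empty walk included, is finite, and $\pi_j\le\pi_i+w_{ij}$. Put $\tilde J_{ij}=J_{ij}e^{(\pi_j-\pi_i)/2}$ and $\tilde A=I-\tilde J$. This positive diagonal similarity gives (\ref{dets}) and preserves the $H$-matrix property and $\mu_m$. Moreover,
\[
|\tilde J_{ij}|\le(p/q)^{\epsilon_{ij}}|\tilde J_{ji}|,\qquad \tilde J_{ij}\tilde J_{ji}\ge0 .
\]
It follows that $\tilde R$ is Hermitian, so $\tilde R_\kappa=|\tilde R|$. Outside the band, a nonzero $\tilde J_{ij}$ has the same argument as the conjugate of $\tilde J_{ji}$, and $p|\tilde J_{ij}|\ge q|\tilde J_{ji}|$. Thus $|\tilde B|=(p|\tilde N|-q|\tilde N|^T)/\kappa$, which gives $\tilde N_\kappa=|\tilde N|$. Hence $\tilde A$ satisfies (b).
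\end{proof}

The second lemma supplies one exponent $s$ that serves both outside and inside the band.

\begin{lemma}\label{lem_scalar}
Let $0<\kappa\le1$ and let $\eta\in\mathbb C$ have modulus $r\le1$. Put
\[
h=|p+q\eta|,\qquad s=\frac{\kappa h^2}{p^2-q^2r^2}.
\]
Then $\kappa\le h\le1$ and $\kappa^2\le s\le h^2$, and the following hold for all $y>0$.
\begin{itemize}
\item[(i)] If $(a,b)$ is $(p,q)$ or $(q,p)$, then $|ay^s+\eta by^{-s}|\le h\,(ay+b/y)$.
\item[(ii)] Let $a,b\in\mathbb C$ and $\delta=\big(\frac{t^2}{4}|a-b|^2+t|\im(a\bar b)|\big)^{1/2}$. If $u$ is real and $1+u^2\le h^{-2}$, then
\[
|(1+\ii u)ay^s+(1-\ii u)by^{-s}|\le y\sqrt{|a|^2+\delta^2}+y^{-1}\sqrt{|b|^2+\delta^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The chain $\kappa\le p^2-q^2r^2\le p-qr\le h\le1$ gives the bounds on $h$ and $s$. As $0<s\le1$,
\begin{equation}\label{bern}
y^{\pm2s}\le1-s+sy^{\pm2}.
\end{equation}

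(i) Put $g=2pq\re\eta$, $\alpha=a^2y^2$ and $\beta=b^2/y^2$. For both choices of $(a,b)$ we have $ab=pq$ and $a^2+r^2b^2+g\le p^2+r^2q^2+g=h^2$. By (\ref{bern}),
\begin{align*}
|ay^s+\eta by^{-s}|^2&=a^2y^{2s}+r^2b^2y^{-2s}+g\\
&\le(1-s)h^2+s(\alpha+r^2\beta+g)
=h^2+s(\alpha-p^2)+sr^2(\beta-q^2).
\end{align*}
On the other hand, $h^2(ay+b/y)^2=h^2+h^2(\alpha-p^2)+h^2(\beta-q^2)$. The definition of $s$ says that $p^2(h^2-s)=q^2(h^2-sr^2)$. Therefore
\begin{align*}
h^2(ay+b/y)^2-|ay^s+\eta by^{-s}|^2
&\ge(h^2-s)(\alpha-p^2)+(h^2-sr^2)(\beta-q^2)\\
&=\frac{h^2-sr^2}{p^2}\,(qay-pb/y)^2\ \ge\ 0 .
\end{align*}

(ii) The square of the left side equals
\begin{equation}\label{square}
(1+u^2)\big(|a|y^s-|b|y^{-s}\big)^2+2\big(|ab|+\re(a\bar b)\big)+2u^2\big(|ab|-\re(a\bar b)\big)-4u\im(a\bar b).
\end{equation}
By (\ref{bern}), $(|a|y^s-|b|y^{-s})^2\le(1-s)(|a|-|b|)^2+s(|a|y-|b|/y)^2$. The bounds on $h$ and $s$ give
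\[
(1+u^2)s\le1,\qquad (1+u^2)(1-s)\le t^2,\qquad |u|\le t .
\]
Hence (\ref{square}) is at most
\begin{align*}
(|a|y-|b|/y)^2+4|ab|+t^2|a-b|^2+4t|\im(a\bar b)|&=(|a|y+|b|/y)^2+4\delta^2\\
&\le(|a|y+|b|/y)^2+(\delta y+\delta/y)^2 .
\end{align*}
The triangle inequality in $\mathbb R^2$ completes the proof.
\end{proof}

All our upper bounds come from the following criterion.

\begin{theorem}\label{thm_key}
Let $A$ be of type $(\mu,\kappa)$, and let $\nu,\xi\in\mathbb C$ with $|\xi|\le1$. If $\nu T-\xi E-F$ or $\nu T-E-\xi F$ is singular, then
\[
\nu=\mu(pz+q\xi\bar z)\qquad\text{for some $z\in\mathbb C$ with }|z|\le1 .
\]
\end{theorem}

\begin{proof}
A matrix of type $(\mu,0)$ is of type $(\mu,\kappa)$ for every $\kappa\in(0,1]$, so the case $\kappa=0$ follows from the others by compactness of the unit disc. Let $\kappa>0$. By Lemma~\ref{lem_scale} we may assume (b). The set $K=\{pz+q\xi\bar z:|z|\le1\}$ is a compact convex subset of the closed unit disc. Suppose that $\nu\notin\mu K$, and let $Q$ be either of the two matrices. We show that $Q$ is nonsingular.

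\emph{Choice of a rotation.} Let $\nu_0$ be the point of $\mu K$ nearest to $\nu$, and write $\nu=\nu_0+d\bar c$ with $d>0$ and $|c|=1$. Then $\nu_0$ maximizes $\re(cw)$ over $w\in\mu K$. Put $\eta=\bar c^{\,2}\bar\xi$ and take $h,s$ from Lemma~\ref{lem_scalar}. We get
\[
\re(c\nu_0)=\mu\max_{|z|\le1}\re\big((cp+\bar c\bar\xi q)z\big)=\mu h .
\]
Thus $c\nu=\sigma(1+\ii u)$, where $\sigma=\mu h+d>0$ and $u$ is real. Since $|\nu|\le\mu+d\le\sigma/h$, we have $1+u^2\le h^{-2}$.

\emph{Choice of a scaling.} As $\sigma/h>\mu$, Theorem~\ref{charM} shows that $Z=I-R_\kappa-(h/\sigma)N_\kappa$ is an $M$-matrix. So there is $X=\diag(x_1,\dots,x_n)$, with all $x_i>0$, for which
\[
S=X^{-1}ZX+(X^{-1}ZX)^T
\]
is positive definite. We scale $Q$ by the power $X^s$ of this matrix, and put
\[
P=c\,X^{-s}D^{-1}QX^{s},\qquad W=P+P^* .
\]

\emph{Comparison of $W$ with $S$.} On the diagonal, $W_{ii}=2\sigma=\sigma S_{ii}$. Let $i\ne j$ and $y=x_j/x_i$. If $|i-j|\le m$, Lemma~\ref{lem_scalar}(ii) with $a=R_{ij}$ and $b=\overline{R_{ji}}$ gives
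\[
|W_{ij}|=\sigma\big|(1+\ii u)R_{ij}y^s+(1-\ii u)\overline{R_{ji}}\,y^{-s}\big|
\le\sigma\big((R_\kappa)_{ij}\,y+(R_\kappa)_{ji}/y\big)=-\sigma S_{ij}.
\]
Now let $|i-j|>m$. Since $|W|$ and $S$ are symmetric, we may assume that the factor $\xi$ occurs in the entry $(j,i)$ of $Q$. Using $N=pB+qB^*$ and Lemma~\ref{lem_scalar}(i), we obtain
\begin{align*}
|W_{ij}|&=\big|N_{ij}y^s+\eta\overline{N_{ji}}\,y^{-s}\big|
=\big|B_{ij}(py^s+\eta qy^{-s})+\overline{B_{ji}}\,(qy^s+\eta py^{-s})\big|\\
&\le h\big(|B_{ij}|(py+q/y)+|B_{ji}|(qy+p/y)\big)
=h\big((N_\kappa)_{ij}\,y+(N_\kappa)_{ji}/y\big)=-\sigma S_{ij}.
\end{align*}
Consequently $2\re(v^*Pv)=v^*Wv\ge\sigma|v|^TS|v|>0$ for all $v\ne0$. Hence $P$ is nonsingular, and so is $Q$.
\end{proof}

For GJ and GGS the following is known.

\begin{theorem}[\cite{SahC18}]\label{thm_old_GGS}
For every $H$-matrix, $\rho(H_{\rm GJ})<1$ and $\rho(H_{\rm GGS})<1$.
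\end{theorem}

Theorem~\ref{thm_key} makes both statements quantitative.

\begin{theorem}\label{thm_GJ}
Let $A$ be of type $(\mu,\kappa)$. Then the eigenvalues of $H_{\rm GJ}$ lie in the ellipse $\{\mu(x+\ii\kappa y):x,y\in\mathbb R,\ x^2+y^2\le1\}$, and
\[
\rho(H_{\rm GGS})\le\frac{(1+\kappa)\mu}{2-(1-\kappa)\mu}.
\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm_key} with $\xi=1$. If $\lambda$ is an eigenvalue of $H_{\rm GGS}$, then $\lambda T-\lambda E-F$ is singular, and $|\lambda|<1$ by Theorem~\ref{thm_old_GGS}. Taking $\nu=\xi=\lambda$ gives $|\lambda|\le\mu(p+q|\lambda|)$.
\end{proof}

\begin{remark}
If $m=0$ and $A$ is an irreducible $M$-matrix, then $J-\rho(J)I$ is diagonally similar to a Markov generator. In that case the ellipse of Theorem~\ref{thm_GJ} is the one conjectured in \cite{UhlS19} and established in \cite{KolOI26}.
\end{remark}

\section{Generalized SOR Method}
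The iteration matrix of (\ref{gsor}) is $\HS=(T-\omega E)^{-1}[(1-\omega)T+\omega F]$. For $\omega>0$, a number $\lambda$ is an eigenvalue of it exactly when
\begin{equation}\label{pencil}
\det(\nu T-\lambda E-F)=0,\qquad\text{where }\ \nu=\frac{\lambda+\omega-1}{\omega}.
\end{equation}
We first recall the results to be improved. For $m=0$ we write $H_{\rm SOR}$.

\begin{theorem}[\cite{SahC18}]\label{thm_source}
GSOR converges if $A$ is an $H$-matrix and $0<\omega\le1$. It also converges if $A$ is an $M$-matrix, $0<\omega<2/(1+\rho(H_{\rm GJ}))$ and $\omega\rho(T^{-1}E)<1$.
\end{theorem}

\begin{theorem}[\cite{Kah58,Var76,Var00}]\label{thm_classical}
Let $A$ be an $H$-matrix and $\mu=\rho(|J|)$.
\begin{itemize}
\item[(i)] If $0<\omega<2/(1+\mu)$, then $\rho(H_{\rm SOR})\le|1-\omega|+\omega\mu<1$.
\item[(ii)] If $A$ is a symmetric $M$-matrix and $\omega=2/(1+\sqrt{1-\mu^2})$, then $\rho(H_{\rm SOR})\le\sqrt{\omega-1}$.
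\end{itemize}
\end{theorem}

The following is our main result.

\begin{theorem}\label{thm_main}
Let $A$ be an $H$-matrix, $\mu=\mu_m(A)$ and $\kappa=\kappa_m(A)$. More generally, let $A$ be any matrix of type $(\mu,\kappa)$. If
\begin{equation}\label{range}
0<\omega<\frac{2}{1+\kappa\mu},
\end{equation}
then $T-\omega E$ is nonsingular and, with $q=(1-\kappa)/2$,
\begin{equation}\label{bound}
\rho(\HS)\le\Phi(\omega):=\max\left\{1-\frac{\omega(1-\mu)}{1-q\omega\mu},\ \ \frac{\omega(1+\mu)}{1+q\omega\mu}-1\right\}<1 .
\end{equation}
In particular, GSOR converges to the solution of {\rm(\ref{system})} from every initial vector.
\end{theorem}

\begin{proof}
For $(a,b)$ equal to $(p,q)$ or $(q,p)$, consider
\[
\phi_{a,b}(z)=\frac{1-\omega+\omega\mu az}{1-\omega\mu bz}.
\]
At $z=\pm1$, the denominator minus the numerator is $\omega(1\mp\mu)>0$, and their sum is at least $2-\omega(1+\kappa\mu)>0$. Hence $\omega\mu b<1$ and $|\phi_{a,b}(\pm1)|<1$. The function $\phi_{a,b}$ has real coefficients and no pole in the closed unit disc. So it is constant, or it maps that disc onto the disc having $\phi_{a,b}(-1)$ and $\phi_{a,b}(1)$ as the ends of a diameter. In either case
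\begin{equation}\label{mobius}
|\phi_{a,b}(z)|\le\max\{|\phi_{a,b}(1)|,|\phi_{a,b}(-1)|\}<1\qquad(|z|\le1).
\end{equation}

Let $|\xi|\le1$ and suppose that
\[
(T-\omega E)-\xi[(1-\omega)T+\omega F]=\omega\Big(\frac{1-\xi(1-\omega)}{\omega}\,T-E-\xi F\Big)
\]
is singular. By Theorem~\ref{thm_key} there is $z$ with $|z|\le1$ and
\[
1-\omega\mu pz=\xi\,(1-\omega+\omega\mu q\bar z).
\]
Taking moduli gives $1=|\xi|\,|\phi_{q,p}(z)|$, contrary to (\ref{mobius}). The choice $\xi=0$ now shows that $T-\omega E$ is nonsingular. The choice $\xi=1/\lambda$ shows that $\HS$ has no eigenvalue with $|\lambda|\ge1$.

Next let $\lambda$ be an eigenvalue of $\HS$. Since $|\lambda|<1$, we can apply Theorem~\ref{thm_key} to (\ref{pencil}) with $\xi=\lambda$. This gives $z$ with $|z|\le1$ and
\[
\lambda(1-\omega\mu q\bar z)=1-\omega+\omega\mu pz .
\]
Thus $|\lambda|=|\phi_{p,q}(z)|\le\max\{|\lambda_+|,|\lambda_-|\}<1$, where
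\begin{equation}\label{lpm}
\lambda_\pm=\phi_{p,q}(\pm1)=\frac{1-\omega\pm p\omega\mu}{1\mp q\omega\mu},\qquad
\lambda_+-\lambda_-=\frac{2\omega\mu(1-q\omega)}{1-q^2\omega^2\mu^2}\ge0 .
\end{equation}
Finally, $\max\{|\lambda_+|,|\lambda_-|\}=\max\{\lambda_+,-\lambda_-\}=\Phi(\omega)$.
\end{proof}

\begin{corollary}\label{cor_opt}
Let $A$ be of type $(\mu,\kappa)$ and put $\Delta=\sqrt{1-(1-\kappa^2)\mu^2}$. The unique minimizer of $\Phi$ on the interval {\rm(\ref{range})} is $\omega_*=2/(1+\Delta)$. For $\omega=\omega_*$,
\begin{equation}\label{opt}
\rho(\HS)\le\Phi(\omega_*)=\frac{(1+\kappa)\mu}{1+\Delta}\le1-\frac{1-\mu}{\kappa+\frac54\sqrt{1-\mu}} .
\end{equation}
\end{corollary}

\begin{proof}
As $\Delta>\kappa\mu$, the number $\omega_*$ satisfies (\ref{range}). It also satisfies $pq\mu^2\omega_*^2=\omega_*-1$, and substitution in (\ref{lpm}) gives $\lambda_+=-\lambda_-=p\mu\omega_*$. The first expression in (\ref{bound}) is strictly decreasing in $\omega$ and the second is strictly increasing, so $\omega_*$ is the unique minimizer. Lastly,
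\begin{equation}\label{gap}
1-\Phi(\omega_*)=\frac{2(1-\mu)}{1-\mu+\kappa\mu+\Delta}.
\end{equation}
Since $\Delta\le\kappa+\sqrt{2(1-\mu)}$, the denominator is at most $2\kappa+(1+\sqrt2)\sqrt{1-\mu}$.
\end{proof}

\begin{remark}
Every $H$-matrix is of type $(\mu_m(A),1)$, and $\Phi(\omega)=|1-\omega|+\omega\mu$ for $\kappa=1$. So Theorem~\ref{thm_main} contains Theorem~\ref{thm_classical}(i) and Theorem~\ref{thm_source}, the latter without the hypothesis on $\rho(T^{-1}E)$. For $\kappa=0$ we have $\Phi(\omega_*)=\sqrt{\omega_*-1}$, which contains Theorem~\ref{thm_classical}(ii).

The classical $H$-matrix bound is smallest at $\omega=1$, where it guarantees a gap $1-\rho(\HS)$ of $1-\mu$. By (\ref{opt}), overrelaxation multiplies this guarantee by a factor of order $\min\{\kappa^{-1},(1-\mu)^{-1/2}\}$. In particular, the square-root acceleration of the symmetric theory persists as long as $\kappa=O(\sqrt{1-\mu})$.
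\end{remark}

We now show that Theorem~\ref{thm_main} is best possible. Let $\Pi_k$ be the permutation matrix of order $k$ with ones in positions $(1,2),\dots,(k-1,k),(k,1)$. Let $T_0$ be any symmetric $Z$-matrix of order $m+1$ with all row sums equal to $1$, for instance the identity. For odd $k\ge3$ put
\[
G_k=\mu(p\,\Pi_k+q\,\Pi_k^T),\qquad A_k=I_k\otimes T_0-G_k\otimes I_{m+1}.
\]
Cyclic examples are familiar from the study of the classical bound \cite{NeuV80}, and the biased walk on a ring is the extremal case in \cite{UhlS19}.

\begin{theorem}\label{thm_sharp}
Let $m\ge0$, $0<\mu<1$ and $0\le\kappa\le1$. Each $A_k$ is an SDD $M$-matrix with $\mu_m(A_k)=\mu$ and $\kappa_m(A_k)\le\kappa$, and the following hold.
\begin{itemize}
\item[(i)] For $A_3$ and $\omega>0$, GSOR converges if and only if $\omega<2/(1+\kappa\mu)$.
\item[(ii)] If $\omega$ satisfies {\rm(\ref{range})}, the GSOR spectral radius of $A_k$ tends to $\Phi(\omega)$ as $k\to\infty$ through odd values.
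\end{itemize}
Hence, on the interval {\rm(\ref{range})}, $\Phi(\omega)$ is the supremum of $\rho(\HS)$ over the matrices of type $(\mu,\kappa)$ of all orders.
\end{theorem}

\begin{proof}
The $Z$-matrix $A_k$ has row sums $1-\mu>0$, so it is an SDD $M$-matrix. Its band is $T=I_k\otimes T_0$. The matrix $T^{-1}(E+F)=G_k\otimes T_0^{-1}$ is nonnegative with row sums $\mu$, so $\mu_m(A_k)=\mu$. Remark~\ref{rem_index} gives $\kappa_m(A_k)\le\kappa$. Also, $T-\omega E$ is block triangular with diagonal blocks $T_0$, so $\HS$ exists for every $\omega$. In view of Theorem~\ref{thm_main}, only lower bounds on its spectral radius are needed.

Let $L$ and $U$ be the strictly lower and upper triangular parts of $G_k$. With $\nu$ as in (\ref{pencil}), put
\[
f_k(\lambda)=\det(\nu I-\lambda L-U).
\]
This is a real polynomial of odd degree $k$ with leading coefficient $\omega^{-k}>0$. Its zeros are eigenvalues of $\HS$, because a null vector $x$ of $\nu I-\lambda L-U$ gives the null vector $x\otimes(1,\dots,1)^T$ of $\nu T-\lambda E-F$.

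The permutations that contribute to $f_k$ are the two rotations of the $k$-gon by one step and the matchings of the $k$-gon. There are $\frac{k}{k-j}\binom{k-j}{j}$ matchings with $j$ edges, and each contributes $(-\mu^2pq\lambda)^j\nu^{k-2j}$. Waring's formula for power sums therefore gives
\begin{equation}\label{fk}
f_k(\lambda)=\alpha^k+\beta^k-\mu^k\big(p^k\lambda+q^k\lambda^{k-1}\big),\qquad\text{where }\ \alpha+\beta=\nu,\quad\alpha\beta=\mu^2pq\lambda .
\end{equation}

(i) Let $\omega\ge2/(1+\kappa\mu)$, so that $\tau=2/\omega-1\le\kappa\mu$. At $\lambda=-1$ we have $\nu=-\tau$. Using $p^3-q^3=\kappa^3+3pq\kappa$, we find
\[
f_3(-1)=(\kappa^3\mu^3-\tau^3)+3pq\mu^2(\kappa\mu-\tau)\ge0 .
\]
Since $f_3(\lambda)\to-\infty$ as $\lambda\to-\infty$, there is an eigenvalue in $(-\infty,-1]$.

(ii) Here $\lambda_-<\lambda_+$ by (\ref{lpm}). Fix a nonzero $\lambda\in(\lambda_-,\lambda_+)$. Then $|\lambda|<1$, and the inequalities $\lambda_-<\lambda<\lambda_+$ are equivalent to $|\nu|<\mu(p+q\lambda)$. The numbers $\alpha/(\mu p)$ and $\beta/(\mu p)$ are the zeros of the real quadratic $z^2-c_1z+c_0$, where $c_1=\nu/(\mu p)$ and $c_0=q\lambda/p$. As $|c_0|<1$ and $|c_1|<1+c_0$, both zeros lie in the open unit disc. By (\ref{fk}),
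\[
(\mu p)^{-k}f_k(\lambda)\longrightarrow-\lambda\qquad(k\to\infty).
\]
For large odd $k$, therefore, $f_k(\lambda)$ has the sign of $-\lambda$, whereas $f_k(\theta\lambda)$ has the sign of $\lambda$ for large $\theta>1$. So $f_k$ has a real zero of modulus greater than $|\lambda|$. Letting $\lambda$ approach $\lambda_+$ or $\lambda_-$ shows that the lower limit of the spectral radii is at least $\Phi(\omega)$.
\end{proof}

\begin{remark}
The interval (\ref{range}) and the factor $\omega_*$ are the ones Young's theory \cite[Chapter~6]{You71} gives for a consistently ordered matrix whose Jacobi spectrum lies in the ellipse of Theorem~\ref{thm_GJ}. For such matrices his bound at $\omega_*$ is the smaller number $\Phi(\omega_*)^2$. Thus, within the matrices of type $(\mu,\kappa)$, giving up consistent ordering leaves the guaranteed interval and the recommended factor unchanged, and replaces Young's bound by its square root.
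\end{remark}

The next two examples explain the form of Definition~\ref{def_index}.

\begin{example}
The sign condition is needed. Let $m=0$, $n=2$ and $J_{12}=-J_{21}=\mu\in(0,1)$. Then (\ref{cycle}) holds with $\kappa=0$. However, (\ref{pencil}) reads $\nu^2+\lambda\mu^2=0$, so $-1$ is an eigenvalue already at $\omega=2/(1+\mu)$.
\end{example}

\begin{example}
The index $\kappa_m$ cannot be replaced by $\kappa_0$. Let
\[
A=\left[\begin{array}{rrrrrr}
8&-2&0&-1&0&0\\
-18&8&0&0&-1&0\\
0&0&8&-2&0&-1\\
-1&0&-18&8&0&0\\
0&-1&0&0&8&-2\\
0&0&-1&0&-18&8
\end{array}\right].
\]
This is an $M$-matrix, since $A\,(2,5,2,5,2,5)^T>0$. Its graph is a hexagon, and the two cycle products around it have ratio $3^6=9^3$. Three of the six edges lie outside the tridiagonal band. Hence $\kappa_0(A)=1/2$ and $\kappa_1(A)=4/5$. At $\omega=4/3=2/(1+\kappa_0(A))$, ordinary SOR converges by Theorem~\ref{thm_main}. For $m=1$, the vector $(1,2,-1,-2,1,2)^T$ is a null vector of $\frac12T-E+F$. By (\ref{pencil}), GSOR with the same $\omega$ has the eigenvalue $-1$ and does not converge.
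\end{example}

The last example shows that hypothesis (b) can improve on the classical bounds when the index equals $1$.

\begin{example}
Let $m=2$, $k\ge5$ and $A=I-R-N$, where
\[
R=I_k\otimes(0.26\,\Pi_3+0.24\,\Pi_3^T),\qquad N=\big(0.2\,\Pi_k+0.2\,\Pi_k^T+0.01\,\ii\,\Pi_k^2\big)\otimes I_3 .
\]
This matrix is complex, its zero pattern is not symmetric, and (\ref{cycle}) fails inside the band. We have $\kappa_2(A)=1$ and $\mu_2(A)=0.41/0.5=0.82$, so the classical interval ends below $1.1$. For $\kappa=0.2$ we have $t^2=24$. The row sums of $R_\kappa$ are $\sqrt{0.07}+\sqrt{0.06}<0.51$, and those of $N_\kappa$ are $0.45$. Since $0.45/0.49<0.92$, the matrix is of type $(0.92,0.2)$. So GSOR converges for $0<\omega\le1.68$. At $\omega_*$ its spectral radius is below $0.78$, while the classical bound is never below $0.82$.
\end{example}

\section{Numerical Illustration}
We add a convection term to the test equation of \cite{SahC18}. Consider
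\[
-u_{xx}-u_{yy}+v(x,y)u_y+g(x,y)u=f(x,y)
\]
on the unit square, with $u=0$ for $x\in\{0,1\}$ and periodic conditions in $y$. We assume only that $g\ge0$ and $|v|\le\beta$. Let $n\ge2$, $h=1/(n+1)$ and $\beta h<2$. Central differences give
\[
-u_{i-1,j}+(4+h^2g_{ij})u_{ij}-u_{i+1,j}-\Big(1+\frac{hv_{ij}}2\Big)u_{i,j-1}-\Big(1-\frac{hv_{ij}}2\Big)u_{i,j+1}=h^2f_{ij},
\]
where $1\le i\le n$ and $j$ is taken modulo $n+1$. Number the unknowns by increasing $i$ within each line $j=\text{const}$, take the lines in any order, and let $m=1$. Then $T$ consists of the couplings within the lines and is symmetric. The matrix $A$ is in general neither symmetric nor consistently ordered.

The positive vector $w$ with entries $w_{ij}=\sin(i\pi h)$ satisfies $Tw\ge(4-2\cos\pi h)w$ and $(E+F)w=2w$. By Theorem~\ref{charM} and Remark~\ref{rem_index}, $A$ is an $M$-matrix of type $(\mu,\kappa)$ with
\[
\mu=\frac1{2-\cos\pi h},\qquad\kappa=\frac{\beta h}2,
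\]
and $\mu_1(A)=\mu$ if $g=0$. As $h\to0$, the classical endpoint $2/(1+\mu)$ tends to $1$, and the classical bound is at best $\mu=1-\pi^2h^2/2+O(h^4)$. The endpoint in (\ref{range}) tends to $2$, and (\ref{gap}) gives
\[
\Phi(\omega_*)=1-\Big(\sqrt{\pi^2+\beta^2/4}-\beta/2\Big)h+O(h^2).
\]
Table~\ref{tab} lists rounded values of these formulas. They are guarantees for all such $v$, $g$ and orderings of the lines, and are not measurements from runs.

\begin{table}[htbp]
\centering
\caption{Endpoints of the relaxation intervals and bounds on $\rho(\HS)$ for $\beta=10$}\label{tab}
\smallskip
\begin{tabular}{||c|c||c|c||c|c|c||}
\hline
 & & \multicolumn{2}{c||}{Classical} & \multicolumn{3}{c||}{Theorem~\ref{thm_main}}\\ \hline
$n$ & $\kappa$ & $2/(1+\mu)$ & best bound $\mu$ & $2/(1+\kappa\mu)$ & $\omega_*$ & $\Phi(\omega_*)$\\ \hline
20 & 0.2381 & 1.006 & 0.9890 & 1.619 & 1.565 & 0.9579\\ \hline
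30 & 0.1613 & 1.003 & 0.9949 & 1.723 & 1.681 & 0.9713\\ \hline
40 & 0.1220 & 1.001 & 0.9971 & 1.783 & 1.749 & 0.9782\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For every $H$-matrix and every bandwidth, GSOR converges when $0<\omega<2/(1+\kappa\mu)$, where $\mu$ is the GJ spectral radius of the comparison matrix and $\kappa$ is the asymmetry index. For each $\mu\in(0,1)$ and each $\kappa$, one $M$-matrix of order $3(m+1)$ shows that the interval cannot be enlarged. On this interval we have found the exact worst-case spectral radius and its minimizer. The classical $H$-matrix bound and Kahan's bound for symmetric $M$-matrices are the two extreme cases $\kappa=1$ and $\kappa=0$.

Sharpness refers to the whole class with given $\mu$ and $\kappa$; an individual matrix may converge faster or on a longer interval. When the index equals $1$, the $\kappa$-comparison matrix can still give a longer interval than the classical one, although by Theorem~\ref{thm_sharp} it cannot do so for every such matrix.

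\end{document}
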